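\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{openproblem}{Open Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{algo}{Algorithm}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\tO}{\widetilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Efficient Prediction beyond Lempel-Ziv\\ with Quadratic Substring Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The number $z$ of LZ77 phrases and the linear complexity are two classical
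tractable substitutes for Kolmogorov complexity. Each has an efficient online
predictor, and each misses structure that the other detects. We show that one
predictor can handle both, along with sequences that are complex in both
senses. We introduce the \emph{quadratic substring complexity} $\kappa$,
defined by the dimension spanned by the tensor squares of the substrings of
each length. It is at most $z$. It is also small for linear recurrences,
$k$-regular sequences, nonsingular holonomic sequences, and the output of any
low-dimensional linear system that is switched by a \emph{hidden} repetitive
string. Our first predictor makes $O(\kappa^2\log(n/\kappa^2))$ mistakes on a
string of length $n$, which is optimal up to a constant factor, and takes
$\kappa^3\polylog(n)$ worst-case time per symbol. Our second predictor works in
compressed space: its mistakes, its memory and its worst-case time per symbol
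are all $\poly(\kappa,\log n)$. Both are randomized, and neither is told
$\kappa$ or the kind of structure to expect.
\end{abstract}

\noindent\textbf{Keywords:} online learning, sequence prediction, mistake
bounds, substring complexity, linear complexity, streaming algorithms

\section{Introduction}

An online predictor must guess each symbol of a sequence before seeing it.
Solomonoff induction learns every computable sequence in this way, but it
cannot be run. \citet{kosoy1} proposed to approach it from below, through
complexity measures $C$ for which a predictor has few mistakes, little memory
and fast updates on every string $x$ with small $C(x)$. The basic question of
this program is how expressive such a measure can be.

The leading example is the number $z(x)$ of LZ77 phrases. Kosoy's Lempel-Ziv
Plurality predictor (LZP) makes $O(z\log n)$ mistakes in compressed space, and
\citet{avnery} reduced its update time to $O(\log z+\log\log n)$ using the
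run-length Burrows-Wheeler transform. The measure $z$, however, only sees
literal copies. It is nearly maximal on the output of a maximal-period linear
shift register with about $\log n$ cells. The Berlekamp-Massey algorithm learns
that output quickly, but its own measure, the linear complexity, is large on
simple repetitive strings. Taking the better of the two guarantees does not
help when the two kinds of structure are mixed: the sum of a repetitive string
and a shift-register sequence can be complex in both senses
(Example~\ref{ex:sep}).

We obtain a common generalization by changing one step in the definition of the
substring complexity $\delta\le z$. Instead of counting the distinct substrings
$v$ of length $\ell$, we regard them as vectors over a field and take the
dimension spanned by their squares $v\otimes v$. The largest ratio of this
dimension to $\ell$ is the \emph{quadratic substring complexity} $\kappa$.
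Squaring is needed because the substrings themselves never span more than
$\ell$ dimensions. The measure is small for many families that are usually
treated by separate algorithms (Proposition~\ref{prop:examples}). It is also
small for every sequence of the form
\begin{equation}\label{eq:hidden}
  v_{t+1}=M_{y_t}v_t,\qquad x_t=\lambda_{y_t}(v_t),
\end{equation}
where the state $v_t$ has small dimension and the control string $y$ has few
LZ77 phrases. Here the predictor sees only $x$. The string $y$, the states, the
matrices $M_c$ and the linear functionals $\lambda_c$ are all unknown. We know
of no earlier polynomial-time predictor for this family whose number of
mistakes is polynomial in $z(y)$, the dimension and $\log n$.

Our first contribution determines how many mistakes are needed for a given
$\kappa$. The answer is $\Theta(\kappa^2\log(n/\kappa^2))$. It is attained by
the Quadratic Recurrence predictor (QR), which fits quadratic recurrences at
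every scale to the neighborhoods of their own earlier failures. QR takes
$\kappa^3\polylog(n)$ time per symbol, but it stores the history.

Our second contribution removes the history. The Quadratic Cascade (QC) has
mistakes, space and worst-case time per symbol all bounded by
$\poly(\kappa,\log n)$. Compressed text indexes are of no use here, since the
input need not repeat any substring of logarithmic length. We prove instead
that the contexts in which a longer memory is needed lie in subspaces of small
dimension, and we show how to recognize these subspaces in a stream.

Table~\ref{tab:comparison} compares the results. Up to polynomial losses and
the use of randomness, QC covers every measure for which
\citet{kosoy1,kosoy2,kosoy3} obtains compressed space. The optimal mistake
bound and the compressed space come from different predictors, and in
Section~\ref{sec:open} we ask for both at once.

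\begin{table}[t]
\centering\footnotesize
\caption{Predictors over a fixed alphabet. The last two rows are
Corollary~\ref{cor:main} and hold with high probability. The measure $\kappa$
is polynomially bounded by each of the first three measures.}
\label{tab:comparison}
\smallskip
\setlength{\tabcolsep}{3pt}
\begin{tabular}{@{}lllll@{}}
\toprule
Predictor & Measure & Mistakes & Time per symbol & Space (words)\\
\midrule
LZP \citep{avnery} & LZ77 size $z$ & $O(z\log n)$ & $O(\log z+\log\log n)$ & $\tO(z)$\\
Berlekamp-Massey & linear complexity $m$ & $O(m)$ & $\poly(m)$ & $O(m)$\\
$P^3$ \citep{kosoy3} & layered width $m$, fixed arities & $\tO(m)$ & $\poly(m,\log n)$ & $\tO(m)$\\
\citet{kosoy2} & arithmetic repetition $m$ & $O(m\log n)$ & $\poly(n)$ & $\poly(n)$\\
\midrule
QR & $\kappa$ & $O(\kappa^2\log(n/\kappa^2))$ & $\tO(\kappa^3)$ & $\tO(\kappa^3n)$\\
QC & $\kappa$ & $\poly(\kappa,\log n)$ & $\poly(\kappa,\log n)$ & $\poly(\kappa,\log n)$\\
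\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

The closest work is the series of \citet{kosoy1,kosoy2,kosoy3} and the
implementation of LZP by \citet{avnery}. Besides $z$ and grammar size, the
series obtains compressed space for automaticity in both reading directions
and for layered zipline programs. In the last case the predictor is given the
set $R$ of allowed arities, and its space bound is exponential in $|R|$. Our
bounds are polynomial in $\max R$, and $R$ is not an input. For arithmetic
repetition complexity, \citet{kosoy2} gives a polynomial-time predictor without
a compression bound; we do not claim to cover that measure. All these measures
describe a string by equalities between its symbols. For $\delta$, see
\citet{rrrs} and \citet{knp}.

Algebraic methods usually fix the form of the generator. They include
shift-register synthesis \citep{massey}, its extension to quadratic feedback
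\citep{chan}, the prediction of congruential generators with known basis
functions \citep{krawczyk}, the guessing of holonomic recurrences
\citep{gfun}, and the learning of weighted automata \citep{beimel}. We use
their principle that a mistake should increase a dimension. Our recurrences can
have order comparable to $n$, so that principle alone gives no useful bound.
\citet{vidal} identify switched linear systems by a polynomial lifting whose
degree is the number of modes. Degree two always suffices for us, because the
switching is repetitive. A small span of pairwise products is also how
\citet{couvreur} distinguish structured codes, and it is a feature of the
finite-rank addition laws studied by \citet{bykovskii}.

The ambiguous windows of Section~\ref{sec:amb} are a linear analogue of
right-special factors \citep{cassaigne}. Our streaming recognizer follows the
prefix-doubling scheme of \citet{porat}, with the fingerprints of \citet{kr}.
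Their treatment of closely spaced occurrences rests on periodicity, and we
have to replace it.

\section{Setting}\label{sec:setting}

This section fixes the model, defines $\kappa$, and states a lower bound for
all predictors. Its proofs appear in Appendix~\ref{app:setting}.

\subsection{Notation and Model of Computation}

The alphabet is a subset of a finite field $\F$; an alphabet without algebraic
structure may be embedded by any injection. The input is
$x=x_0\cdots x_{n-1}$ with $n\ge2$, and we put $x_t=0$ for all other $t\in\Z$.
We write $x[i:j]=x_i\cdots x_{j-1}$, and call
\[
  w_t^\ell=x[t-\ell:t]\in\F^\ell
\]
the \emph{window} of length $\ell$ before position $t$. Intervals are sets of
integers. Logarithms are binary, and in asymptotic bounds they are taken to be
at least $1$. The notation $\tO$ hides factors polylogarithmic in $n$.

We identify a string $v$ of length $\ell$ with the polynomial
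$\sum_{a<\ell}v_{\ell-1-a}X^a$. Its \emph{fingerprints} are its values at
random points of an extension field $\E\supseteq\F$ with $|\E|\ge n^c$, for a
sufficiently large constant $c$. A word holds an element of $\E$ or an integer
of $O(\log n)$ bits, and arithmetic on words takes unit time. When
$|\F|\le\poly(n)$, counting bits instead changes all costs by polylogarithmic
factors. Space includes temporary storage, and no time bound is amortized.

\subsection{The Prediction Protocol}

In round $t=0,\dots,n-1$, the predictor announces a value and then receives
$x_t$. It makes a mistake if the two differ. It knows $\F$ and $n$, and nothing
else about $x$. The input is fixed before any random choices are made, and
\emph{with high probability} means with probability at least $1-1/n$.

\subsection{Quadratic Substring Complexity}

The substring complexity $\delta(x)$ is the maximum over $\ell$ of the number
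of distinct length-$\ell$ substrings of $x$, divided by $\ell$. It satisfies
$\delta(x)\le z(x)$ \citep{knp}.

\begin{definition}[Quadratic substring complexity]
The \emph{lift} of $v\in\F^\ell$ is the matrix $v\otimes v=(v_iv_j)_{i,j}$. Let
$\rho_\ell(x)$ be the dimension of the span of the lifts of the length-$\ell$
substrings of $x$. Then
\[
  \kappa(x)=\max\Bigl\{1,\ \max_{1\le\ell\le n}\rho_\ell(x)/\ell\Bigr\}.
\]
\end{definition}

We write $\kappa=\kappa(x)$. Since $\rho_\ell\le\min\{\ell^2,n\}$, we have
$\kappa\le\sqrt n$. Passing to a substring cannot increase $\kappa$. The
definition makes sense over any field. Extending the field leaves $\kappa$
unchanged, and reducing an integer string modulo a prime cannot increase it.

Let $\bar\rho_\ell$ be the dimension spanned by the lifts of all windows
$w_t^\ell$, $t\in\Z$. Fewer than $2\ell$ nonzero windows extend beyond the ends
of $x$, so
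\begin{equation}\label{eq:padded}
  \bar\rho_\ell\le\min\{3\kappa\ell,\ \ell^2,\ n+\ell\}.
\end{equation}
We often use the fact that a quadratic form in $v$ is a linear function of
$v\otimes v$.

\begin{proposition}[Strings of small complexity]\label{prop:examples}
The following hold over any field, for $d,r\ge1$.
\begin{enumerate}
\item \emph{Repetition.} $\kappa(x)\le\delta(x)\le z(x)$.
\item \emph{Hidden control.} If $x$ satisfies \eqref{eq:hidden} with states of
dimension $d$, then $\kappa(x)\le d^2\delta(y)$.
\item \emph{Digits.} Let $1=N_0<\dots<N_m$, with $N_{i+1}\le kN_i$ and
$N_m\ge n$. Let $x$ be a prefix of a string that, for each $i$, splits into
blocks of length $N_i$ spanning at most $d$ dimensions. Then
$\kappa(x)\le4kd^2$.
\item \emph{Holonomic recurrences.} Let $P_0,\dots,P_d$ be polynomials of degree
at most $e$. If $\sum_aP_a(t)x_{t+a}=0$ and $P_d(t)\ne0$ for $0\le t<n-d$, then
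$\kappa(x)\le(2e+1)d^2$.
\item \emph{Addition laws.} If $x_ix_j=\sum_{m=1}^rf_m(i+j)g_m(i-j)$ for all
$0\le i,j<n$ and some functions $f_m,g_m$, then $\kappa(x)\le2r$.
\item \emph{Filtering.} If $v_{t+1}=Mv_t+y_tb$ and $x_t=\lambda(v_t)+cy_t$,
where $y$ is a string over the field and the states have dimension $d$, then
$\kappa(x)\le\kappa(y)+d$.
\item \emph{Editing.} Inserting, deleting or changing a symbol, or appending a
copy of a substring, increases $\kappa$ by at most $1$. Also
$\kappa(uv)\le\kappa(u)+\kappa(v)+1$.
\end{enumerate}
\end{proposition}

Item (2) with constant $y$ covers linear recurrences. In item (3), write the
blocks as the rows of a matrix. Its rank is at most $d$ when $N_i=k^i$ and $x$
is $k$-regular with a kernel spanning $d$ dimensions \citep{as}, or is computed
by a $d$-state automaton reading base-$k$ digits in either direction. For a
layered zipline program of width $m$ over $\sigma$ symbols, we may take
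$k=\max R$ and $d=m+\sigma$: after the regularization of
\citet[Lemma~11]{kosoy3}, the matrix has at most that many distinct columns.
Item (5) covers $x_t=\alpha^{t^2}$ for $\alpha\ne0$, with $r=1$, and the
Somos-4 sequence, with $r=2$ \citep{swart}.

\begin{example}\label{ex:sep}
Over $\F_2$, let $y_t=1$ exactly when $t$ is a power of two. A length-$\ell$
substring starting at or after position $\ell$ has at most one $1$, so
$\delta(y)\le3$. Let $u$ be a shift-register sequence of order
$d=\lceil\log(n+1)\rceil$ and period $2^d-1$, and let $x=y+u$. By item (6),
$\kappa(x)\le d+3$. The length-$d$ substrings of $u[0:n]$ are distinct, so $x$
has at least $(n-d+1)/(3d)$ distinct substrings of that length, and
$z(x)=\Omega(n/\log^2n)$. The string $y$ has a $1$ preceded by at least $n/4-1$
zeros, so $x$ has linear complexity at least $n/4-d$.
\end{example}

\begin{theorem}[Lower bound]\label{thm:lower}
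For every integer $1\le k\le\sqrt n$ and every predictor, possibly randomized,
there is $x\in\{0,1\}^n$ with $\kappa(x)\le22k$ on which the expected number of
mistakes is at least $\frac12k^2\lfloor\log(1+n/k^2)\rfloor$.
\end{theorem}

\section{Prediction with Quadratic Recurrences}\label{sec:qr}

We now match the lower bound. The proofs for this section appear in
Appendix~\ref{app:qr}.

\subsection{Fitting Recurrences}

Fix $h\ge1$ and a sequence $g:\Z\to\E^s$. A \emph{rule} is a tuple
$q=(q_0,\dots,q_{h-1})$ of vectors in $\E^s$. Its \emph{head} is $q_0$, and its
\emph{residual} at $t$ is
\[
  (q*g)(t)=\sum_{a=0}^{h-1}\ip{q_a}{g(t-a)}.
\]
A rule \emph{holds} where its residual is zero. Requiring a rule to hold on $K$
intervals of length $2h$ imposes up to $2Kh$ conditions. The next lemma shows
that only $O(K)$ conditions fall on the head.

\begin{lemma}[Fitting]\label{lem:fit}
Let $\tau_1,\dots,\tau_K\in\Z$, and let $A\subseteq\E^s$ be the space of heads
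of the rules that hold on $\bigcup_k[\tau_k-h,\tau_k+h)$. Then $A$ has
codimension at most $3K$. Such rules, with heads forming a basis of $A$, can be
computed in $\tO((s+K)^3h)$ time from the values of $g$ on
$\bigcup_k[\tau_k-2h,\tau_k+h)$.
\end{lemma}

The lemma also gives a local form of Berlekamp-Massey prediction. An
\emph{$h$-block} is an interval $[b,b+h)$ with $h\mid b$. For such a block,
apply the lemma with $g(t)=x_t$, $s=K=1$ and $\tau_1=b-2h$. If there is a rule
with head $1$, use it as a linear recurrence to continue $x$ from position
$b-h$ to the end of the block. Otherwise continue with zeros. The resulting
values on the block are its \emph{linear guesses}.

\begin{lemma}[Linear guesses]\label{lem:guess}
If the linear guess is wrong at a position $t_0$ of the $h$-block $[b,b+h)$,
then the windows $w_t^{4h}$ with $t_0<t<b+h$ are linearly independent.
\end{lemma}

\subsection{The QR Predictor}

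QR has a \emph{level} for each power of two $h\le n$. It uses independent
uniform points $\theta_1,\theta_2,\ldots\in\E$, drawn when first needed.

\begin{algo}[QR]\label{alg:qr}\leavevmode
\begin{description}
\item[State.] Level $h$ keeps its \emph{failures} $\tau_1<\dots<\tau_K$ and a
set of \emph{active} rules. With $s=6K+2$, let $f(t)\in\E^s$ list the values of
$w_t^{4h}$ at $\theta_1,\dots,\theta_s$. The rules apply to $g(t)=x_tf(t)$.
\item[Initially.] $K=0$, and two rules with independent heads are active.
\item[Update.] After $x_t$ is read, each level tests its active rules at $t$.
If one does not hold, the level records $t$ as a failure and deactivates all
its rules. At the start of round $t+h$ it activates the rules of
Lemma~\ref{lem:fit}, computed for all its failures and the new value of $s$.
\item[Predict.] Level $h$ is \emph{asleep} in round $t$ if $t<2h$ or if it has
a failure in $(t-2h,t)$. If level $1$ is asleep, predict $0$. Otherwise let
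$2h$ be the smallest sleeping level, and use level $h$ as follows. If an active
rule $q$ has $\ip{q_0}{f(t)}\ne0$, predict the unique value of $x_t$ for which
$q$ holds at $t$. If there is no such rule, predict the linear guess of the
current $h$-block.
\end{description}
\end{algo}

The largest level is always asleep, so the prediction is well defined. The
residual of a rule is a quadratic form in the last $5h$ symbols. A rule that
fails has just held for a long stretch, and its shifts then certify that $h$
new lifts have appeared.

\begin{lemma}[Failures]\label{lem:fail}
For every choice of the points $\theta_i$, level $h$ has at most
$\bar\rho_{6h}/h\le18\kappa$ failures.
\end{lemma}

It follows that level $h$ is used in only $O(\kappa)$ blocks, namely those in
which level $2h$ sleeps. Its rules give no prediction only when $f(t)$ lies in
$A^\perp$, which has dimension $O(\kappa)$. Lemma~\ref{lem:guess} then limits
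the number of wrong guesses in each block to $O(\kappa)$.

\begin{theorem}[QR]\label{thm:qr}
On every $x\in\F^n$, QR makes $O(\kappa^2\log(n/\kappa^2))$ mistakes with high
probability. It takes $\tO(\kappa^3)$ time per round and $\tO(\kappa^3n)$
space. Taking $f(t)=w_t^{4h}$ and $s=4h$ instead gives a deterministic
predictor with the same mistake bound and $\poly(n)$ time per round.
\end{theorem}

\section{Prediction in Compressed Space}\label{sec:qc}

The rules of QR can be as long as the input. We now give a predictor that only
needs to recognize windows from a few subspaces of small dimension, and then
implement it without the history. The proofs for this section appear in
Appendix~\ref{app:qc}.

\subsection{Ambiguous Windows}\label{sec:amb}

Define the subspace
\[
  S_\ell=\Bigl\{\sum_tc_tx_tw_t^\ell\ \Bigm|\
  \sum_tc_t\,w_t^\ell\otimes w_t^\ell=0\Bigr\}\subseteq\F^\ell,
\]
where the sums are finite and $c_t\in\F$. We call its elements
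\emph{ambiguous}. For example, a window that occurs with two different
continuations is ambiguous. The next lemma is the main structural fact about
strings of small $\kappa$. On ambiguous windows, one linear functional gives
the next symbol except at a sparse set of positions, and at those positions the
windows of \emph{twice} the length lie in a small subspace.

\begin{lemma}[Exceptions]\label{lem:exc}
For every $h\ge1$ there is a linear functional $\mu$ on $\F^h$ such that the set
\[
  T=\{t\in\Z\mid w_t^h\in S_h\text{ and }x_t\ne\mu(w_t^h)\}
\]
has the following properties.
\begin{enumerate}
\item Every interval of length $2h$ contains $O(\kappa^2)$ elements of $T$.
\item The windows $w_t^{2h}$ with $t\in T$ span $O(\kappa^3)$ dimensions.
\end{enumerate}
\end{lemma}

These bounds do not depend on $h$. The predictor will not know $S_h$, $\mu$ or
$T$; they appear only in the analysis.

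\subsection{The Quadratic Cascade}

Let $J=\lceil\log n\rceil$, and write $W_t^j=w_t^{2^j}$ for $0\le j\le J$.

\begin{algo}[The cascade]\label{alg:qc}\leavevmode
\begin{description}
\item[State.] Level $j$ keeps a subspace $U_j\subseteq\F^{2^j}$, a subspace
$R_j$ spanned by pairs $(W_u^j\otimes W_u^j,\,x_uW_u^j)$, and a list $L_j$ of
earlier rounds. Let $Z_j=\{v\mid(0,v)\in R_j\}$, and let $U_j(p)$ be the value
of $U_j$ at the start of round $p$.
\item[Initially.] $U_0=\F$, all other subspaces are zero, and all lists are
empty.
\item[Round $t$.] If $t=0$, predict $0$. Otherwise start at level $j=0$. Say
that level $j$ \emph{recognizes} $t$ if $t\ge2^j$ and $W_t^j\in U_j(t-2^j)$.
\begin{enumerate}
\item[(a)] If level $j$ recognizes $t$ and $W_t^j\in Z_j$, move on to level
$j+1$.
\item[(b)] If level $j$ recognizes $t$ and $W=W_t^j\notin Z_j$, then at most
one $a$ satisfies $(W\otimes W,aW)\in R_j$. Predict it, or $0$ if there is
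none. On a mistake, add $(W\otimes W,x_tW)$ to $R_j$.
\item[(c)] If level $j$ does not recognize $t$, try to write
$W_t^{j-1}=\sum_{u\in L_j}c_uW_u^{j-1}$. Predict $\sum_uc_ux_u$ if this is
possible, and $0$ otherwise. On a mistake, append $t$ to $L_j$. If the mistaken
prediction came from such a representation, also \emph{flush} the list: for all
$u\in L_j$ and $i\le j$, add the length-$2^i$ prefix of $W_u^j$ to $U_i$, and
then empty $L_j$.
\end{enumerate}
\end{description}
\end{algo}

Adding a vector to a subspace means taking the span. Level $0$ recognizes every
$t\ge1$ and level $J$ recognizes no round, so every round ends with a
prediction. Between rounds, the windows $W_u^{j-1}$ with $u\in L_j$ are
independent, so the representation in (c) is unique. The state changes only on
mistakes. Recognition uses the old subspace $U_j(t-2^j)$ because a streaming
algorithm must know what to look for when a window begins.

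\begin{lemma}[Cascade]\label{lem:cascade}
The cascade makes $O(\kappa^{16}\log^3n)$ mistakes, and every $U_j$ has
dimension $O(\kappa^8\log n)$ at all times.
\end{lemma}

\subsection{Recognizing Subspaces in a Stream}

Let $H_t$ be the polynomial of $x[0:t]$, with $H_t=0$ for $t\le0$. Then
$H_{t+1}=XH_t+x_t$, and the polynomial of $x[p:t]$ is $H_t-X^{t-p}H_p$. We
first describe \emph{symbolic} algorithms, in which an element of $\F(X)$
counts as one item of storage. Their operations are arithmetic and \emph{span
queries}: given at most $D$ independent elements and one further element,
decide whether the latter is in their $\F$-span, and if so return its
coefficients. Fingerprints will later replace the rational functions.

Suppose that all the subspaces $U_j(p)$ have dimension at most $D$. Call
$p\ge0$ \emph{$j$-good} if $x[p:p+2^j]\in U_j(p)$. Since flushes insert
prefixes, a $(j+1)$-good position is $j$-good. We allow the recognizer
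occasional \emph{hints}, each of which reveals one polynomial $H_p$.

\begin{lemma}[Recognizer]\label{lem:rec}
There is a symbolic algorithm that reads $x$ once, together with the
time-stamped basis vectors of the $U_j$, and does the following. At the start
of round $t$, for every $j$ with $p=t-2^j\ge0$, it decides whether $p$ is
$j$-good, and if so outputs $H_p$. It must be given $H_p$ as a hint exactly
when it would otherwise reject a $j$-good position, which happens at most $JD$
times in total. Its storage and its number of operations per round are
$\poly(D,\log n)$.
\end{lemma}

The difficulty is that there may be too many $j$-good positions to remember. In
that case some nearby ones have dependent windows, so $x$ locally satisfies a
linear recurrence. We continue this recurrence backwards forever, obtaining a
fictitious past that is described by a single rational function. This function
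stands in for all the nearby positions that we forget.

The cascade needs only recognized windows to make its prediction. It needs
other windows when it errs, and they are also needed to produce the hints. We
obtain them from delayed \emph{replicas} of the predictor, which regenerate $x$
from a log of the mistakes and hints. A replica finds everything it needs in
the log, so it needs no replicas of its own. We call the resulting predictor
QC.

\begin{theorem}[QC]\label{thm:qc}
On every $x\in\F^n$, with high probability, QC makes $O(\kappa^{16}\log^4n)$
mistakes, occupies $\poly(\kappa,\log n)$ words, and takes
$\poly(\kappa,\log n)$ time in every round.
\end{theorem}

\subsection{Main Results}

\begin{corollary}[Main results]\label{cor:main}\leavevmode
\begin{enumerate}
\item For $22\le k\le\sqrt n$, the optimal worst-case number of mistakes on
$\{x\in\F^n\mid\kappa(x)\le k\}$ is $\Theta(k^2\log(n/k^2))$. QR attains this
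bound with high probability, without knowing $k$, in $\tO(k^3)$ time per round.
\item With high probability, the mistakes, space and time per round of QC are
$\poly(\kappa,\log n)$. In particular, they are $\poly(z(y),d,\log n)$ on the
output of every system \eqref{eq:hidden} of dimension $d$. For the other items
of Proposition~\ref{prop:examples}, they are polynomial in $\log n$ and in the
bound stated there.
\end{enumerate}
\end{corollary}

\begin{proof}
For (1), apply Theorem~\ref{thm:lower} with $\lfloor k/22\rfloor$ and
Theorem~\ref{thm:qr}, noting that $k^2\max\{1,\log(n/k^2)\}$ is nondecreasing
in $k$ up to a constant factor. For (2), combine Theorem~\ref{thm:qc} with
Proposition~\ref{prop:examples}.
\end{proof}

\section{Discussion and Future Work}\label{sec:open}

Literal repetition is not necessary for general-purpose prediction in
compressed space: linear growth of the span of the lifts is enough. This
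generality has a cost. When $\kappa$ is close to $z$, LZP has better bounds
than either of our predictors, and the exponents of QC, which we have not
optimized, are far from practical. Both fast predictors also use randomness,
whereas those of \citet{avnery} do not.

\begin{openproblem}
Is there a predictor with $O(\kappa^2\log(n/\kappa^2))$ mistakes and
$\poly(\kappa,\log n)$ space and time per round? Can it be deterministic?
\end{openproblem}

The lower bound concerns the class of all strings with a given $\kappa$. For
the systems \eqref{eq:hidden}, one could hope for an efficient predictor whose
number of mistakes is nearly linear in the description length of the system.
Finally, Proposition~\ref{prop:examples} lists several rather different reasons
for $\kappa$ to be small. We do not know a classification of the infinite
sequences whose prefixes have bounded $\kappa$.

\appendix

\section{Proofs for Section~\ref{sec:setting}}\label{app:setting}

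\begin{proof}[Proof of Proposition~\ref{prop:examples}]
Fix a length $\ell\le n$.

(1) The dimension $\rho_\ell$ is at most the number of distinct substrings.

(2) The substring $x[t:t+\ell]$ is the image of $v_t$ under a linear map
determined by $y[t:t+\ell]$. So the substrings lie in at most $\delta(y)\ell$
subspaces of dimension at most $d$, and the lifts from each span at most $d^2$
dimensions.

(3) The smallest $N_i\ge\ell$ is at most $k\ell$. A substring lies within two
consecutive blocks of length $N_i$. For each residue of its starting position
modulo $N_i$, it therefore lies in a fixed space of dimension at most $2d$.
Hence $\rho_\ell\le k\ell(2d)^2$.

(4) If $\ell\le d$, then $\rho_\ell\le d\ell$. Otherwise, induction on $a\ge d$
shows that $x_{t+a}\prod_{b=0}^{a-d}P_d(t+b)$ is a combination of
$x_t,\dots,x_{t+d-1}$ whose coefficients are fixed polynomials in $t$ of degree
at most $e(a-d+1)$. So a nonzero multiple of $x[t:t+\ell]$ equals
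$\sum_{i<d}x_{t+i}Q_i(t)$, for vector polynomials $Q_i$ of degree at most
$e(\ell-d)$. Its lift is in the span of the coefficients of the polynomials
$Q_i\otimes Q_j$. There are at most $d^2(2e(\ell-d)+1)\le(2e+1)d^2\ell$ of them.

(5) For each $m$ and each of the $2\ell-1$ antidiagonals, take the matrix with
entries $g_m(i-j)$ on that antidiagonal and zeros elsewhere. These
$r(2\ell-1)$ matrices span every lift.

(6) We have $x[t:t+\ell]=B\,y[t:t+\ell]+v$, where the matrix $B$ is fixed and
$v$ lies in a fixed space $V$ of dimension at most $d$. The lifts of the
vectors $B\,y[t:t+\ell]$ span at most $\rho_\ell(y)$ dimensions. Adding $v$
changes a lift by a symmetric matrix which, in a basis that begins with a basis
of $V$, is supported on the first $d$ rows and columns. Such matrices span at
most $d\ell$ dimensions.

(7) In each case, at most $\ell$ substrings contain the edit or cross the
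junction. Every other substring occurs in one of the original strings.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $B_i$ consist of $k^2$ independent uniform bits, each repeated $2^i$ times,
and let $x$ be the length-$n$ prefix of $B_0B_1\cdots$. It contains
$\lfloor\log(1+n/k^2)\rfloor$ complete parts $B_i$. The first copy of each bit
is mispredicted with probability at least $1/2$. By averaging, it remains to
show that $\rho_\ell(x)\le22k\ell$ for every outcome. We classify the
length-$\ell$ substrings by the part $B_i$ in which they start.

The parts with $2^i\le\ell/k$ contain at most $2k\ell$ starting positions. A
substring starting in a part with $2^i\ge\ell$ changes value at most once, and
there are $2\ell$ such binary strings. Now let $\ell/k<2^i<\ell$. From the start
of $B_i$ onwards, $x$ is constant on consecutive cells of length $2^i$. For
each of the $2^i$ offsets, the substring lies in a fixed space of dimension at
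most $\ell/2^i+2\le3\ell/2^i$. This part therefore contributes at most
$9\ell^2/2^i$ dimensions, and these contributions sum to at most $18k\ell$.
\end{proof}

\section{Proofs for Section~\ref{sec:qr}}\label{app:qr}

\begin{proof}[Proof of Lemma~\ref{lem:fit}]
We use the following result of \citet{gjv}, which builds on \citet{bl}. Given
an $m\times K$ matrix $G$ over $\E[X]$, with $K\le m$, and an integer $N$, a
row-reduced basis of the module $\{v\in\E[X]^m\mid vG\equiv0\bmod X^N\}$ can be
computed deterministically in $m^3N\polylog(N)$ operations. The row degrees of
a row-reduced basis sum to the degree of its determinant, and every module
element of degree less than $h$ is an $\E[X]$-combination of the rows of degree
less than $h$ \citep[Section~6.3]{kailath}.

Write a rule as $q(X)=\sum_aq_aX^a$, and let
$G_k=\sum_{b=0}^{3h-1}g(\tau_k-2h+b)X^b$. For $h\le b<3h$, the coefficient of
$X^b$ in $\ip{q}{G_k}$ is the residual at $\tau_k-2h+b$. So the required rules
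are exactly the first components of the elements of degree less than $h$ in
\[
  \mathcal M=\bigl\{(q,r)\in\E[X]^s\times\E[X]^K\bigm|
  \ip{q}{G_k}\equiv r_k\bmod X^{3h}\text{ for all }k\bigr\}.
\]
This module has a triangular basis with determinant $X^{3hK}$. A row-reduced
basis therefore has at most $3K$ rows of degree at least $h$. The map
$(q,r)\mapsto q(0)$ sends $\mathcal M$ onto $\E^s$, so the images of all the
rows span $\E^s$. The images of the rows of degree less than $h$ span $A$.
Hence $A$ has codimension at most $3K$, and Gaussian elimination selects rows
whose heads form a basis.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:guess}]
This is the usual uniqueness argument for short recurrences \citep{massey}.
Suppose there is a dependency, and let $t$ be the largest index in it. It gives
a scalar rule $c$ with head $1$ that holds on $[t-4h,t)\supseteq[b-3h,t_0]$. In
particular, the guesses are computed from some rule $c'$ with head $1$ that
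holds on $[b-3h,b-h)$. Let $b-h\le u\le t_0$, and assume inductively that $c'$
holds on $[b-3h,u)$. Then
\[
  (c'*x)(u)=\bigl(c*(c'*x)\bigr)(u)=\bigl(c'*(c*x)\bigr)(u)=0.
\]
So $c'$ holds up to and including $t_0$, and the guess at $t_0$ is correct, a
contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fail}]
Let $\tau_1<\dots<\tau_K$ be the failures. Let $Q_k(u)$ be the residual at $u$
of a rule violated at $\tau_k$, with the value of $s$ in force at that time. It
is a fixed quadratic form in $x[u-5h+1:u+1]$. By construction, $Q_k$ vanishes on
$[\tau_i-h,\tau_i+h)$ for all $i<k$. It also vanishes on $(\tau_k-h,\tau_k)$.
Indeed, for $k>1$ the rule was fitted on $[\tau_{k-1}-h,\tau_{k-1}+h)$ and then
passed every test before $\tau_k$. For $k=1$ it passed every test from round
$0$, and $g$ vanishes at negative positions.

For $1\le i\le K$ and $0\le a<h$, take the length-$6h$ window whose last
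position is $u=\tau_i+a$. For $1\le k\le K$ and $0\le b<h$, the value
$Q_k(u-b)$ is a fixed linear functional of the lift of this window. It equals
$Q_k(\tau_i+a-b)$, which is zero if $(i,a)$ lexicographically precedes $(k,b)$,
and nonzero if $(i,a)=(k,b)$. So the $Kh$ lifts are independent, and
$Kh\le\bar\rho_{6h}$. Now use \eqref{eq:padded}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:qr}]
\textbf{Fingerprints.} We claim that with high probability, for all $h$ and
$k\ge1$, any $k$ independent windows $w_t^{4h}$ with $0\le t<n$ have
independent vectors of values at $\theta_1,\dots,\theta_{2k}$. Fix such
windows and reveal the points one at a time. Consider the space of their
$\E$-combinations that vanish at the points revealed so far. While this space is
nonzero, the next point fails to shrink it with probability at most
$\varepsilon=4n/|\E|$. To remain nonzero, it must fail to shrink at least $k+1$
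times, which has probability at most $4^k\varepsilon^{k+1}$. The union bound
$\sum_{k\ge1}n^{k+1}4^k\varepsilon^{k+1}\le1/n$ proves the claim. In the
deterministic version, the independence of the vectors $f(t)$ is immediate.

\textbf{Mistakes.} Let $K_h$ be the final number of failures of level $h$. Fix
an $h$-block. A failure puts level $h$ to sleep for the rest of the block, and
so does the activation of new rules after a failure. Thus all the rounds of the
block in which level $h$ is used have the same $K\le K_h$, the same rules and
the same space $A$ of heads.

A wrong prediction made by a rule is a failure, so there is at most one in the
block. A linear guess is used only when $f(t)\in A^\perp$, and
$\dim A^\perp\le3K$ by Lemma~\ref{lem:fit}. After the first wrong guess, the
windows in the block are independent by Lemma~\ref{lem:guess}. Since
$s=2(3K+1)$, the claim shows that at most $3K$ of them have $f(t)\in A^\perp$.
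So level $h$ causes at most $3K_h+2$ mistakes in the block.

Level $h$ is used only while level $2h$ sleeps. Those rounds form $K_{2h}+1$
intervals of length at most $4h$, each meeting at most five $h$-blocks. Adding
the rounds in which level $1$ sleeps, the number of mistakes is at most
\[
  2(K_1+1)+\sum_{h\le n/2}5(K_{2h}+1)(3K_h+2),
\]
where $h$ ranges over powers of two. By Lemma~\ref{lem:fail} and
\eqref{eq:padded}, $K_h+1=O(\min\{\kappa,h,n/h\})$. The terms with $h<\kappa$ or
$h>n/\kappa$ are bounded by geometric series with sum $O(\kappa^2)$. There are
$O(\log(n/\kappa^2))$ other terms, each $O(\kappa^2)$.

\textbf{Time and space.} We store the history, so each fingerprint is updated
in constant time. A level has $s=O(\kappa)$ and maintains at most $s^2$ scalar
convolutions with known filters of length $h$. Each costs $\tO(1)$ per round by
the standard online method \citep[cf.][]{fs}. Lags $0$ and $1$ are handled
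directly. For each power of two $b$, the lags in $[2b,4b)$ are applied to input
blocks of length $b$. The product for a block is first needed more than $b$
rounds after the block ends, so a fast multiplication can be spread over those
rounds.

After a failure at $\tau$, the level sleeps throughout $[\tau+h,\tau+2h)$. In
the first half of this period we recompute $g$ near the failures and apply
Lemma~\ref{lem:fit}, at cost $\tO(\kappa^3h)$. In the second half we run the new
convolutions over $[\tau,\tau+2h)$ at four times the normal speed. (For $h=1$,
we do all of this at once.) A failure $\tau'$ during the period is thus found
before round $\tau+2h\le\tau'+h$, in time for the next fitting.

The linear guesses for a block take one fitting and one power series division.
These cost $\tO(h)$, which we spread over the preceding block. Summing over the
levels gives $\tO(\kappa^3)$ time per round and $\tO(\kappa^3n)$ space. With
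$s=4h$, all costs are polynomial in $n$.
\end{proof}

\section{Proofs for Section~\ref{sec:qc}}\label{app:qc}

\begin{proof}[Proof of Lemma~\ref{lem:exc}]
\textbf{A length with little ambiguity.} The pairs
$(w_t^\ell\otimes w_t^\ell,\,x_tw_t^\ell)$ span at most $\bar\rho_{\ell+1}$
dimensions, since they are linear images of the lifts of $w_{t+1}^{\ell+1}$.
Projecting their span to the first component gives an image of dimension
$\bar\rho_\ell$ and the kernel $\{0\}\times S_\ell$. Hence
$\dim S_\ell\le\bar\rho_{\ell+1}-\bar\rho_\ell$. There are at least $(h+1)/2$
integers $\ell$ with $h/2\le\ell\le h$, and their differences sum to at most
$3\kappa(h+1)$. Fix such an $\ell$ with $k=\dim S_\ell\le6\kappa$. Taking
suffixes maps $S_h$ into $S_\ell$, so $w_t^h\in S_h$ implies
$w_t^\ell\in S_\ell$.

If $\ell\le k$, then $h\le12\kappa$ and both claims hold with $\mu=0$.
Otherwise let $e=\lfloor\ell/(k+1)\rfloor\ge1$, so that $h/(28\kappa)\le e\le h$.

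\textbf{The functional.} Choose a nonzero vector $(\psi_0,\dots,\psi_{ke})$ with
\[
  \sum_a\psi_av_{b+a}=0\qquad\text{for all }v\in S_\ell\text{ and }0\le b<e.
\]
The indices are less than $(k+1)e\le\ell$, and a solution exists because these
are at most $ke$ independent equations. Let $m$ be the last index with
$\psi_m\ne0$, and scale so that $\psi_m=1$. Put
$y_u=\sum_{a=0}^m\psi_ax_{u-m+a}$. As $m<h$, we have $y_t=x_t-\mu(w_t^h)$ for a
linear functional $\mu$.

Let $t\in T$. The vector $(y_{t-\ell+m},\dots,y_t)$ is a fixed linear function
of $(w_t^\ell,x_t)\in S_\ell\times\F$. Its first $e$ entries are zero by the
choice of $\psi$, and its last entry is nonzero. Let $y_{t-o}$ be its first
nonzero entry. Vectors with different leading positions are independent, so $o$
takes at most $k+1$ values. They partition $T$ into classes $T_o$, with
$o+m\le\ell$ and
\begin{equation}\label{eq:marker}
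  y_{t-o}\ne0,\qquad y_{t-o-1}=\dots=y_{t-o-e}=0\qquad(t\in T_o).
\end{equation}

\textbf{Sparsity.} By \eqref{eq:marker}, distinct elements of $T_o$ differ by
more than $e$. So an interval of length $2h$ contains at most
$(k+1)(1+2h/e)=O(\kappa^2)$ elements of $T$.

\textbf{Dimension.} Let $t_1,\dots,t_r\in T_o$ have independent windows
$w_{t_i}^{2h}$. For $1\le i\le r$ and $0\le a<e$, take the window of length
$2h+e$ whose last position is $u=t_i+a$. We claim that the $re$ lifts of these
windows are independent. Suppose that they have a dependency with coefficients
$c_{i,a}$, and let $b$ be the largest $a$ with some $c_{i,a}\ne0$. The vector
$y_{u-b-o}\,w_{u-b}^{2h}$ is a fixed linear function of the lift, since both
factors are linear in the window. For $a<b$ this vector is zero by
\eqref{eq:marker}. Applying the function to the dependency therefore gives
\[
  \sum_ic_{i,b}\,y_{t_i-o}\,w_{t_i}^{2h}=0,
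\]
which contradicts the choice of the $t_i$. Hence
$re\le\bar\rho_{2h+e}\le9\kappa h$, and $r=O(\kappa^2)$. Summing over the at
most $k+1$ classes proves (2).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cascade}]
For $j\ge1$, let $\mu_j$ and $T_j$ be given by Lemma~\ref{lem:exc} with
$h=2^{j-1}$, and let $U_j^*$ be the span of the $W_t^j$ with $t\in T_j$. Put
$U_0^*=\F$. Let $d=O(\kappa^3)$ bound the dimensions of all the $U_j^*$.

\textbf{The lists are short.} By definition, $Z_j\subseteq S_{2^j}$. A round $t$
that reaches level $j\ge1$ has $W_t^{j-1}\in Z_{j-1}$. So either $t\in T_j$ or
$x_t=\mu_j(W_t^{j-1})$, and in both cases
\[
  \bigl(x_t-\mu_j(W_t^{j-1})\bigr)W_t^j\in U_j^*.
\]
Any $v\in Z_j$ has the form $\sum_tc_tx_tW_t^j$, summed over such rounds, with
$\sum_tc_tW_t^j\otimes W_t^j=0$. The second equation implies
$\sum_tc_t\mu_j(W_t^{j-1})W_t^j=0$, because $W_t^{j-1}$ is a suffix of $W_t^j$.
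Subtracting gives $v\in U_j^*$. Thus $Z_j\subseteq U_j^*$ at all times, and this
is trivial for $j=0$. Between rounds, the windows $W_u^{j-1}$ with $u\in L_j$
are independent elements of $U_{j-1}^*$. So $L_j$ has at most $d$ entries between
rounds, and at most $d+1$ when it is flushed.

\textbf{There are few flushes.} Consider a flush of $L_j$ in round $t'$. No
linear functional maps $W_u^{j-1}$ to $x_u$ for all the rounds $u$ in the list.
So the list contains some $t\in T_j$, which we call the \emph{witness}. The
intervals $[t,t']$ of different flushes of $L_j$ are disjoint. By
Lemma~\ref{lem:exc}(1), $O(\kappa^2)$ witnesses are smaller than $2^j$.

Any other witness has $W_t^j\notin U_j(t-2^j)$, since it was not recognized,
whereas $W_t^j\in U_j(t'+1)\cap U_j^*$. So $\dim(U_j\cap U_j^*)$ grows in some
round $\tau\in[t-2^j,t']$, to which we charge the flush. There are at most $d$
such rounds. For a fixed $\tau$, at most one flush has $\tau\in[t,t']$. The other
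flushes charged to $\tau$ have distinct witnesses in $(\tau,\tau+2^j]$, so there
are $O(\kappa^2)$ of them. Hence $L_j$ is flushed $O(d\kappa^2)=O(\kappa^5)$
times.

\textbf{Counting.} Each mistake in case (c) adds an entry to a list, so there
are $O(\kappa^5dJ)=O(\kappa^8\log n)$ such mistakes. Each entry adds at most one
dimension to each $U_i$, which gives the dimension bound. Each mistake in case
(b) enlarges $R_j$, which is a subspace of $(U_j\otimes U_j)\times U_j$. So each
level has $O(\kappa^{16}\log^2n)$ such mistakes.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rec}]
We maintain $H_t$ and $H_{t-1}$. Every position is $0$-good, which settles
$j=0$. We show how to obtain the answers for $j+1$ from those for $j$.

\textbf{Groups.} Let $e=1+\lfloor2^j/(D+1)\rfloor$, and divide the positions
into groups of $e$ consecutive ones. The $j$-good positions of a group are
reported in increasing order. We store each such $p$, with $H_p$ and the
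polynomial of $x[p:p+2^j]$, as long as these windows remain independent. If a
position $p^*$ is the first to make them dependent, we obtain a relation
\begin{equation}\label{eq:relation}
  \sum_{i=1}^rc_i\,x[p_i:p_i+2^j]=0,\qquad p_1<\dots<p_r=p^*,\quad c_i\ne0.
\end{equation}
We then record $p^*$ and
\[
  C=\Bigl(\sum_ic_iH_{p_i}\Bigr)\Big/\Bigl(\sum_ic_iX^{p_i}\Bigr),
\]
and store nothing else for this group. We call its positions $p\ge p^*$
\emph{covered}.

To interpret $C$, let $\tilde x$ agree with $x$ from position $p_1$ onwards, and
extend it to the left by requiring $\sum_ic_i\tilde x_{p_i+v}=0$ for
$v=-1,-2,\dots$. By \eqref{eq:relation}, this equation then holds for all
$v<2^j$. Let $\tilde H_u=\sum_{a\ge0}\tilde x_{u-1-a}X^a$, a formal power
series. For $u\ge p_1$, both $H$ and $\tilde H$ satisfy $G_{u+1}=XG_u+x_u$. So
$H_u-\tilde H_u=X^uC'$ for a fixed Laurent series $C'$. Since
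$\sum_ic_i\tilde H_{p_i}=0$, we get $C'=C$. Hence
\begin{equation}\label{eq:virtual}
  \tilde H_t=H_t-X^tC\qquad(t\ge p_1).
\end{equation}

\textbf{Decisions.} Let $t=p+2^{j+1}$, and let $V$ be the polynomial of
$x[p:t]$. Each of $V$ and $H_p$ can be computed from the other and $H_t$. When
they are known, one span query decides whether $p$ is $(j+1)$-good. This handles
stored positions. A position that is neither stored nor covered is not $j$-good,
and we reject it.

If $p$ is covered, we compute $A=H_t-X^tC$. As $p\ge p_1$, equation
\eqref{eq:virtual} shows that $V$ is the truncation of the power series $A$
modulo $X^{2^{j+1}}$. We keep one dictionary for this value of $j$, shared by
all groups. It consists of earlier pairs $(A',V')$ of this kind whose first
components are independent. If $A$ is a combination of the $A'$, then $V$ is the
same combination of the $V'$, since truncation is linear. Otherwise we reject
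$p$ unless a hint arrives. If one arrives, we accept $p$ and add $(A,V)$ to the
dictionary. All answers are therefore correct.

\textbf{Hints.} Suppose that the dictionary reaches $D+1$ entries. For each
entry, with its own $p$ and $\tilde x$, consider the left-infinite sequence
$y_v=\tilde x_{p+v}$, $v<2^{j+1}$. Its terms are the coefficients of $A$, so
these $D+1$ sequences are independent. Their restrictions to $[0,2^{j+1})$ lie
in the final $U_{j+1}$, because hints are given only for good positions. So
some nontrivial combination $y^*$ of them vanishes on $[0,2^{j+1})$.

Since $p$ and the $p_i$ lie in one group, each of the sequences satisfies a
recurrence
\[
  \sum_{a=0}^{e-1}\gamma_ay_{v+a}=0\quad\text{for all }v\le2^j-e,
  \qquad\gamma_0\ne0.
\]
The $D+1$ recurrence operators commute. Their composition has order at most
$(D+1)(e-1)\le2^j$ and a nonzero coefficient of $y_v$. It annihilates each of
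the sequences, and hence $y^*$, at all
\[
  v\le2^j-e-D(e-1)=2^j-1-(D+1)(e-1),
\]
and in particular at all $v\le-1$. Downward induction gives $y^*_v=0$ for all
$v<0$. So $y^*=0$, contradicting independence. Each of the $J$ dictionaries
thus receives at most $D$ hints.

\textbf{Costs.} In round $t$ we need only the groups that meet
$[t-2^{j+1},t-2^j]$. There are at most $D+3$ of them, and each stores at most
$D$ positions, since the stored windows are independent elements of $U_j$. Each
value of $j$ takes $O(1)$ span queries and $\poly(D,\log n)$ other operations
per round.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:qc}]
We first give a deterministic symbolic implementation, assuming a bound $D$ on
the dimensions of the $U_j$. We store a basis of each $U_j$ with insertion
times, which also gives every $U_j(p)$. We store $R_j$ in the coordinates of
this basis, so its vectors have at most $D^2+D$ entries. An entry $u$ of $L_j$
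stores $x_u$, $W_u^{j-1}$ and the prefixes needed for a flush. Its window
$W_u^{j-1}$ lies in $U_{j-1}$, so $|L_j|\le D$ between rounds.

\textbf{Replicas.} Consider the $O(\log^2n)$ positive lags $\Delta=2^j$ and
$\Delta=2^j-2^i$, where $0\le j\le J$ and $0\le i<j$. Suppose that
$H_{t-\Delta}$ is available in round $t$ for each of them. The main process can
then compute every $W_t^j$ and its prefixes of length $2^i$, so it can execute
Algorithm~\ref{alg:qc}. It also runs the recognizer. Since it knows which
positions are good, it can supply the hints. It keeps a time-stamped \emph{log}
that contains every hint and, for every mistake, the symbol $x_t$ and the
$O(\log^2n)$ windows and prefixes just mentioned.

A \emph{replica} has its own copies of the recognizer and of the cascade, and
reads only the log. Suppose it has reconstructed the execution before round
$u$. With the logged hints, its recognizer finds the levels that recognize $u$
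and their windows. This determines the prediction: cases (a) and (b) use a
recognized window, and case (c) uses $W_u^{j-1}$, which was recognized at level
$j-1$. If the log has no mistake at $u$, then this prediction is $x_u$ and the
cascade does not change. Otherwise the log supplies $x_u$ and everything needed
for the update. The replica then feeds $x_u$ to its recognizer.

For each lag $\Delta$ we run one replica, which executes round $t-\Delta-1$ at
the start of round $t$, once $t>\Delta$. It reads only log entries that are
already written, and it supplies $H_{t-\Delta}$. By induction on $t$, the main
process executes the cascade exactly. By Lemmas~\ref{lem:cascade}
and~\ref{lem:rec}, the size of the log, the remaining storage and the number of
operations per round are $\poly(D,\kappa,\log n)$.

\textbf{Unknown dimension.} Start with $D=1$. If an insertion would make some
$\dim U_j$ exceed $D$, double $D$, discard the state, and treat the unread
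suffix as a new input, keeping the same $J$. A suffix has complexity at most
$\kappa$, so Lemma~\ref{lem:cascade} applies to every phase. Thus
$D=O(\kappa^8\log n)$ throughout. There are $O(\log n)$ phases and
$O(\kappa^{16}\log^4n)$ mistakes in total.

\textbf{Fingerprints.} In each phase, choose $D+1$ independent uniform points of
$\E$, and replace every rational function by its values at these points.
Arithmetic is done coordinatewise, powers of $X$ by repeated squaring, and span
queries by Gaussian elimination. Each operation takes $\poly(D,\log n)$ time.

The symbolic execution is determined by $x$. It has $\poly(n)$ operations,
because $\kappa\le\sqrt n$. All its divisors are nonzero polynomials of degree
$O(n)$, so each vanishes at one of the points with probability $O(nD/|\E|)$.
Every function in a span query has a numerator and a denominator of degree
$O(n)$. Let $f_1,\dots,f_r$ be the given independent functions, together with the
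queried one if it is outside their span, so that $r\le D+1$. After multiplying
by a common denominator, they are independent polynomials of degree $O(nr)$. The
determinant $\det(f_a(\theta_b))_{a,b\le r}$ is then a nonzero polynomial of
degree $O(nr^2)$ in the points. By the Schwartz-Zippel lemma, it vanishes with
probability $O(nr^2/|\E|)$. When it does not vanish, elimination over $\E$
returns the same answer and the same unique coefficients as the symbolic query.

For a sufficiently large constant $c$ in $|\E|\ge n^c$, a union bound shows that
the two executions agree throughout with probability at least $1-1/n$. All three
bounds of the theorem then hold.
\end{proof}

\end{document}
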